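\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ibar}{\bar I_{L+1}}
\newcommand{\Miid}{M_L^{\mathrm{iid}}}

\begin{document}

\title{Zero-Error List Capacity Is Not Superadditive\\
for Any Fixed List Size $L\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_L(W)$ be the zero-error capacity of a discrete memoryless channel $W$
under list decoding with list size $L$. For $L=1$, two channels used in
parallel carry at least the sum of their capacities, and the expurgated random
coding bound, optimized over long blocks, equals capacity. We show that both
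statements fail for every fixed $L\geq 2$. There are channels with
$C_L(W_1\times W_2)<C_L(W_1)+C_L(W_2)$, and for $L\geq 16$ they can be chosen
so that each alone has at least a fraction $1-2/\sqrt{L}$ of the capacity of
the pair. Hence $C_L$ is not the regularized maximum of any information measure
that is additive over independent channels and inputs. We also find the exact
worst-case loss of random coding, optimized over all codeword distributions.
Over channels of positive capacity, the infimum of the fraction of $C_L$ that
is achieved equals $1/L$ for the expurgated bound, and equals $1/2$, the
birthday bound, for codebooks with independent and identically distributed
codewords. Our examples depend on $L$ and have large finite alphabets.
\end{abstract}

\section{Introduction} \label{sec:intro}

Shannon's coding theorem \cite{Shannon48} identifies capacity with the maximum
of an information measure that describes the performance of random codebooks.
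Noorzad, Effros, Langberg, and Kostina \cite{NELK} study how much of this
picture survives when the decoder outputs a list of at most $L$ messages and is
never allowed to err. In their work, the role of mutual information is played
by
\begin{equation} \label{eq:defI}
  I_{L+1}(W,P):=-\frac{1}{L}\log
  \Pr\{X_1,\dots,X_{L+1}\text{ are confusable}\}.
\end{equation}
Here the inputs $X_1,\dots,X_{L+1}$ are independent and identically distributed
(i.i.d.) according to $P$, and they are confusable if a single output of the
channel $W$ can be reached from all of them. Over a noiseless channel,
(\ref{eq:defI}) is the R\'enyi entropy of order $L+1$, which governs the
birthday problem.

Random coding with expurgation shows that the zero-error list capacity $C_L(W)$
of Elias \cite{Elias} satisfies
\begin{equation} \label{eq:defIbar}
  C_L(W)\geq\Ibar(W):=\sup_{n\geq 1}\frac{1}{n}\max_{P_n}I_{L+1}(W^n,P_n).
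\end{equation}
For $L=1$, equality holds for every channel \cite{Korn}. This is a consequence
of the Motzkin-Straus theorem \cite{MotzkinStraus}; see
\cite[Appendix A]{NELK}. It is natural to ask whether (\ref{eq:defIbar}) is
tight for larger lists and, if it is not, whether a better information measure
would make it so.

We answer both questions in the negative for every fixed $L\geq 2$. For the
first question, Theorem \ref{thm:random} gives the exact worst case:
\begin{equation*}
  \inf_{W\colon C_L(W)>0}\frac{\Ibar(W)}{C_L(W)}=\frac{1}{L}.
\end{equation*}
The same theorem settles the worst case for the codebooks of \cite{NELK}, whose
codewords are i.i.d.\ and are not expurgated. Such codebooks always achieve
half of capacity, since one can draw codewords from an optimal code and stop
before a birthday collision becomes likely. We show that there are channels on
which no codeword distribution does appreciably better.

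The answer to the second question comes from our main result, which concerns
the capacity itself.

\subsection{Parallel Channels}

Let $W_1\times W_2$ denote two independent channels used in parallel. The
ordinary capacity of this pair is the sum of the two capacities. Its zero-error
capacity $C_1$ is at least the sum \cite{Shannon56}, because the product of two
codes is a code. That argument does not apply to a fixed $L\geq 2$, since the
product of two codes with list size $L$ may need list size $L^2$. Nevertheless,
there are reasons to expect the inequality
\begin{equation} \label{eq:super}
  C_L(W_1\times W_2)\geq C_L(W_1)+C_L(W_2).
\end{equation}
It holds when $W_1=W_2$, and it holds for any two fixed channels in the limit
$L\to\infty$ \cite{Elias}. It also holds whenever (\ref{eq:defIbar}) is tight
for both channels, because $I_{L+1}$ is additive over independent inputs.

In Theorem \ref{thm:main}, we show that (\ref{eq:super}) is false for every
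$L\geq 2$. As $L$ grows, the violation becomes as large as it can be. For a
suitable pair of channels, depending on $L$, the capacity of the pair is at
most $1+O(L^{-1/2})$ times the capacity of either one. Since every additive
information measure leads to a formula that satisfies (\ref{eq:super}), no such
formula describes $C_L$, even in multi-letter form.

\subsection{Prior Works}

K\"orner and Marton \cite{KM90} formulate $C_L$ as the capacity of a
hypergraph. In \cite{KM88}, they beat the single-letter bound
$\max_P I_{L+1}(W,P)$ for ternary perfect hashing by concatenating a structured
inner code with a random outer code. Xing and Yuan \cite{XingYuan} extend this
method to larger alphabets; see also \cite{LiShi}. The rates in
\cite{KM88,XingYuan} are values of $\frac1n I_{L+1}(W^n,P_n)$, so they lie
within (\ref{eq:defIbar}). For codebooks without expurgation, \cite{NELK} gives
bounds for each choice of codeword distribution, and Guruswami \emph{et al.}\
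\cite{GMRSW} find the exact thresholds of uniformly random codes for list
recovery and perfect hashing.

Algebraic geometry codes are known to beat single-letter random coding bounds
for minimum distance \cite{TVZ}, frameproof codes \cite{Xing}, and separating
systems \cite{Randriam}. Here we need a converse that holds for every codeword
distribution at every blocklength, including distributions supported on such
codes. As for parallel channels, Haemers \cite{Haemers} and Alon \cite{Alon}
show that (\ref{eq:super}) can be strict for $L=1$. We are not aware of a
published example in which it is reversed.

Our achievability result uses the linearized algebraic geometry codes of
Berardini and Caruso \cite{BC}, which extend the linearized Reed-Solomon codes
of Mart\'inez-Pe\~nas \cite{MP}. These codes are not new, and the Appendix
reproves the case that we need. Our contribution is the choice of channels and
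the converse bounds. The latter use Sinkhorn's matrix scaling \cite{Sinkhorn},
common neighborhoods in the style of dependent random choice
\cite{FoxSudakov}, and the coordinate-splitting argument for perfect hash
families \cite{BlackburnWild}. The way we separate two kinds of coordinates is
inspired by the density-restoring partitions of \cite{GPW}.

Section \ref{sec:model} defines the channels, and Section \ref{sec:results}
states the results. The proofs are collected in Section \ref{sec:proofs}.

\section{Channels and Zero-Error List Codes} \label{sec:model}

All channels are memoryless and have finite alphabets. Logarithms are binary,
and $[n]:=\{1,\dots,n\}$. We fix the list size $L$ and write
\begin{equation*}
  \Gamma:=\binom{L+1}{2}.
\end{equation*}

Consider a channel $(\cX,W(y|x),\mathcal{Y})$. A tuple of input letters, which
need not be distinct, is \emph{confusable} if some $y\in\mathcal{Y}$ satisfies
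$W(y|x)>0$ for every letter $x$ of the tuple. In the terminology of
\cite{NELK}, its letters do not form an edge of the distinguishability
hypergraph. A tuple is confusable for $W_1\times W_2$ if and only if it is
confusable in both components. Likewise, a tuple of words is confusable for the
$n$th extension $W^n$ if and only if it is confusable in every coordinate.

A mapping $f\colon[M]\to\cX^n$ is an $(M,n,L)$ \emph{zero-error list code} if
no $L+1$ distinct messages have confusable codewords. This is equivalent to the
existence of a decoder whose list has size at most $L$ and always contains the
message \cite[Proposition 2]{NELK}. Let $M_L(W,n)$ be the largest $M$ for which
such a code exists, and set
\begin{equation*}
  C_L(W):=\limsup_{n\to\infty}\frac{1}{n}\log M_L(W,n).
\end{equation*}

If $M=\lfloor 2^{I_{L+1}(W^n,P_n)}\rfloor$ codewords are drawn independently
from $P_n$, then the expected number of confusable sets of $L+1$ messages is at
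most $M/(L+1)!$. Deleting one message from each such set gives
\begin{equation} \label{eq:expurgation}
  M_L(W,n)\geq\tfrac12\big\lfloor 2^{I_{L+1}(W^n,P_n)}\big\rfloor,
\end{equation}
which implies (\ref{eq:defIbar}).

We use two families of channels. In each, the outputs are subsets of the input
alphabet, and the channel chooses uniformly among the outputs that contain the
input.

The \emph{hashing channel} $V_b$ has input alphabet $[b]$. Its outputs are the
nonempty subsets of size at most $L$. Thus $L+1$ letters are confusable if and
only if two of them are equal.

For the second family, let $m\geq 4$ be an integer, let $p$ be the smallest
prime with $p\geq m^2$, and set
\begin{equation*}
  q:=p^2,\qquad Q:=q^m.
\end{equation*}
Let $\cM$ be the set of $\F_q$-linear maps from $\F_Q$ to itself, that is, the
$m\times m$ matrices over $\F_q$. For $x,y\in\cM$, define
\begin{equation*}
  \kappa(x,y):=\dim_{\F_q}\ker(x-y).
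\end{equation*}
For $t\in[m]$, the \emph{nullity channel} $W_{m,t}$ has input alphabet $\cM$.
Its outputs are the nonempty subsets of size at most $L$, together with the
$(L+1)$-subsets $\{x_1,\dots,x_{L+1}\}$ that satisfy
\begin{equation} \label{eq:nullity}
  \sum_{1\leq h<h'\leq L+1}\kappa(x_h,x_{h'})\geq t.
\end{equation}
Since $\kappa(x,x)=m\geq t$, any $L+1$ letters, distinct or not, are confusable
if and only if they satisfy (\ref{eq:nullity}).

The next proposition bounds the capacities of these channels from
below.\footnote{Its proof gives codes of every sufficiently large blocklength.
Our examples therefore remain valid if $C_L$ is defined with a limit inferior.}

\begin{prop} \label{prop:achievability}
For all $b\geq 1$, $m\geq 4$, and $t\in[m]$,
\begin{equation*}
  C_L(V_b)\geq\frac{1}{L}\log\frac{b}{\Gamma},
  \qquad
  C_L(W_{m,t})\geq\Big(\frac{t}{\Gamma}-\frac{16}{m}\Big)\log Q.
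\end{equation*}
\end{prop}

We always fix $t$ and let $m$ grow, so that $\log q=\frac1m\log Q$ is negligible
compared with $\log Q$. The gap between these two scales is what makes the
nullity channel useful. Two uniformly random matrices satisfy $\kappa\geq T$
with probability of order $q^{-T^2}$, so uniformly random codewords achieve a
rate of order $\log q$ at most. Algebraic codes achieve a rate of order
$\log Q$.

\section{Parallel Channels and Random Codes} \label{sec:results}

We begin with our main result.

\begin{thm} \label{thm:main}
(i) For every $L\geq 2$, there exist channels $W_1$ and $W_2$ such that
\begin{equation*}
  C_L(W_1\times W_2)<C_L(W_1)+C_L(W_2).
\end{equation*}

(ii) For every $L\geq 16$, there exist channels $W_1$ and $W_2$ such that
\begin{equation*}
  \min\big\{C_L(W_1),C_L(W_2)\big\}
  \geq\Big(1-\frac{2}{\sqrt L}\Big)C_L(W_1\times W_2)>0.
\end{equation*}
In both parts, $W_1$ is a nullity channel and $W_2$ is a hashing channel.
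\end{thm}

Since the encoder may ignore either channel, $C_L(W_1\times W_2)$ is always at
least half of $C_L(W_1)+C_L(W_2)$. Part (ii) shows that the best constant in
this statement is $\frac12+O(L^{-1/2})$.

Call a real-valued function $F(W,P)$ of a channel and an input distribution an
\emph{additive information measure} if it is invariant under relabeling of the
alphabets and
\begin{equation*}
  F(W_1\times W_2,P_1\times P_2)=F(W_1,P_1)+F(W_2,P_2).
\end{equation*}
Mutual information and $I_{L+1}$ are examples. By Fekete's lemma,
$\bar F(W):=\sup_n\frac1n\sup_{P_n}F(W^n,P_n)$ is a limit. Restricting to
product distributions then gives
$\bar F(W_1\times W_2)\geq\bar F(W_1)+\bar F(W_2)$. Comparing this with Part (i)
of Theorem \ref{thm:main} proves the following.

\begin{cor} \label{cor:noFormula}
Let $L\geq 2$. There is no additive information measure $F$ such that
$C_L(W)=\bar F(W)$ for every channel $W$.
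\end{cor}

We now measure how far random coding can be from capacity. Let $\Miid(W,n)$ be
the largest $M$ for which there is a distribution $P_n$ on $\cX^n$ such that $M$
independent codewords drawn from $P_n$ form an $(M,n,L)$ zero-error list code
with probability at least $1/2$. Define the \emph{birthday rate} of $W$ as
\begin{equation*}
  B_L(W):=\limsup_{n\to\infty}\frac{1}{n}\log\Miid(W,n).
\end{equation*}
Splitting the codebook into $n$ independent groups shows that
$\lfloor\Miid(W,n)/n\rfloor$ codewords succeed with probability at least
$2^{-1/n}$. Thus $B_L(W)$ does not change if, as in \cite{NELK}, the probability
of success must tend to one.

\begin{prop} \label{prop:chain}
For every $L\geq 1$ and every channel $W$,
\begin{equation} \label{eq:chain}
  C_L(W)\leq 2B_L(W)\leq L\Ibar(W)\leq(L+1)B_L(W)\leq LC_L(W).
\end{equation}
\end{prop}

The third inequality is the achievability bound of \cite{NELK}. For $L=1$, all
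five terms are equal. For the identity channel,
$\Ibar(W)=C_L(W)=\log|\cX|$, so the last two inequalities are tight for every
$L$. The next theorem shows that the first two cannot be improved either.

\begin{thm} \label{thm:random}
For every $L\geq 2$ and $\epsilon>0$, there is a nullity channel $W$ with
$C_L(W)>0$ and $L\Ibar(W)\leq(1+\epsilon)C_L(W)$. Consequently,
\begin{equation*}
  \inf_{W\colon C_L(W)>0}\frac{\Ibar(W)}{C_L(W)}=\frac{1}{L},
  \qquad
  \inf_{W\colon C_L(W)>0}\frac{B_L(W)}{C_L(W)}=\frac{1}{2}.
\end{equation*}
\end{thm}

Over a noiseless channel, an i.i.d.\ codebook fails only when $L+1$ codewords
share a birthday. Over the channels of Theorem \ref{thm:random}, every i.i.d.\
codebook fails at nearly the rate at which two samples from an optimal code
first coincide.

\section{Proofs} \label{sec:proofs}

The converse proofs share the following notation. We work with a finite set
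$\Omega$, each of whose elements $x$ carries a word
$(x_1,\dots,x_n)\in\cM^n$. Different elements may carry the same word. For
$x,y\in\Omega$ and $S\subseteq[n]$, let
\begin{equation*}
  \kappa_i(x,y):=\kappa(x_i,y_i),\qquad
  \kappa_S(x,y):=\sum_{i\in S}\kappa_i(x,y).
\end{equation*}
When $\Omega$ is the message set of a code for $W_{m,t}\times V_b$, each message
also carries a word in $[b]^n$, which we call its \emph{hash word}.

For $N\subseteq[n]$ and $T\in[m]$, a \emph{$T$-frame on $N$} is a family
$E=(E_i)_{i\in N}$ of $T$-dimensional $\F_q$-subspaces of $\F_Q$. We say that $x$
and $y$ \emph{agree on $E$} if $x_i$ and $y_i$ have the same restriction to
$E_i$ for all $i\in N$. This is an equivalence relation with at most $Q^{T|N|}$
classes, and it implies $\kappa_i(x,y)\geq T$ for all $i\in N$.

A uniformly random $T$-dimensional subspace lies in a given subspace of
dimension $k\geq T$ with probability
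$\prod_{h=0}^{T-1}(q^k-q^h)/(Q-q^h)\leq(q^k/Q)^T$. Hence, for fixed $x$ and $y$
and a uniformly random $T$-frame on $N$,
\begin{equation} \label{eq:frame}
  \Pr\{x\text{ and }y\text{ agree on }E\}
  \leq q^{T\kappa_N(x,y)}Q^{-T|N|}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:achievability}}

Among $L+1$ independent uniform letters of $[b]$, two coincide with probability
at most $\Gamma/b$. The first bound thus follows from (\ref{eq:expurgation}).

For the second bound we use the following form of the construction in
\cite{BC}. It is proved in the Appendix.

\begin{lem} \label{lem:code}
Let $m\geq 4$ and $0<\tau\leq m$. For every sufficiently large $n$, there is a
set of at least $Q^{(\tau-16/m)n}$ words in $\cM^n$ in which any two distinct
words satisfy $\kappa_{[n]}(x,y)<\tau n$.
\end{lem}

Take $\tau=t/\Gamma$. For any $L+1$ distinct words of this set, the sum of
$\kappa_i$ over all $\Gamma$ pairs and all $n$ coordinates is less than $tn$.
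Therefore (\ref{eq:nullity}) fails in some coordinate, and the set is a
zero-error list code for $W_{m,t}$.

\subsection{Proof of Theorem \ref{thm:main}, Part (i)}

Let $t:=3\Gamma-1$, $m\geq t$, and $b:=\lfloor Q^{3/(L+2)}\rfloor$. We show that
for every $n$,
\begin{equation} \label{eq:converseOne}
  M_L(W_{m,t}\times V_b,n)<K^LQ^{3n},\qquad\text{where }K:=2^{n+3}q^{3tn}.
\end{equation}
This gives $C_L(W_{m,t}\times V_b)\leq(3+O(1/m))\log Q$. On the other hand, by
Proposition \ref{prop:achievability},
\begin{align*}
  \frac{C_L(W_{m,t})+C_L(V_b)}{\log Q}
  &\geq 3-\frac{2}{L(L+1)}+\frac{3}{L(L+2)}-O(1/m)\\
  &=3+\frac{L-1}{L(L+1)(L+2)}-O(1/m).
\end{align*}
Part (i) follows by taking $m$ large.

To prove (\ref{eq:converseOne}), suppose that a zero-error list code has at
least $K^LQ^{3n}$ messages. For $\ell=0,\dots,L-1$, we construct distinct
messages $z_1,\dots,z_\ell$, a set $\cB$ of other messages, and a set
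$N\subseteq[n]$ with the following properties.
\begin{itemize}
\item[(a)] $|N|\geq n-\ell n/(L+2)$ and $|\cB|\geq K^{L-\ell}Q^{3|N|}$.
\item[(b)] For $i\in N$, we have $\kappa_i\geq 3$ between any two of
$z_1,\dots,z_\ell$, and between any one of them and any member of $\cB$.
\item[(c)] For each $i\notin N$, some $h\in[\ell]$ satisfies
$\kappa_i(z_h,x)\geq t$ for all $x\in\cB$.
\end{itemize}
For $\ell=0$, let $N=[n]$ and let $\cB$ be the set of all messages.

\textbf{Inductive Step.} Assume that (a)--(c) hold for some $\ell\leq L-2$. Call
$S\subseteq N$ \emph{large} if $|S|>n/(L+2)$, and \emph{small} otherwise. Fix a
$3$-frame $E$ on $N$. For each large $S$, partition $\cB$ into \emph{$S$-cells},
where two messages share a cell if they have the same hash word and agree on
$(E_i)_{i\in N\setminus S}$. The number of $S$-cells is at most
\begin{equation*}
  b^nQ^{3(|N|-|S|)}\leq Q^{3|N|}.
\end{equation*}
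Let $\cB_E$ consist of the messages whose $S$-cell has more than $L$ members for
every large $S$. Then
\begin{equation*}
  |\cB_E|\geq|\cB|-2^nLQ^{3|N|}\geq|\cB|/2.
\end{equation*}
By the Cauchy-Schwarz inequality, the number of ordered pairs of distinct
messages in $\cB_E$ that agree on $E$ is at least
\begin{equation} \label{eq:manyPairs}
  |\cB_E|^2Q^{-3|N|}-|\cB_E|\geq\tfrac18|\cB|^2Q^{-3|N|}.
\end{equation}

We claim that for each such pair $(x,y)$, the set
$S=\{i\in N\colon\kappa_i(x,y)\geq t\}$ is small. If it is large, add to
$z_1,\dots,z_\ell,x,y$ another $L-1-\ell\geq 1$ messages from the $S$-cell of
$x$, so as to obtain $L+1$ distinct messages. Two of them have the same hash
word, so they are confusable for $V_b^n$. They also satisfy (\ref{eq:nullity})
in every coordinate. Outside $N$ this follows from (c), on $S$ it follows from
the pair $(x,y)$, and on $N\setminus S$ all $\Gamma$ pairs have
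$\kappa_i\geq 3$. This contradiction proves the claim.

For $S\subseteq N$, let $\mathcal{P}_S$ be the set of ordered pairs of distinct
messages in $\cB$ with $\kappa_i\geq t$ on $S$ and $3\leq\kappa_i<t$ on
$N\setminus S$. Averaging (\ref{eq:manyPairs}) over $E$ and using
(\ref{eq:frame}) gives
\begin{equation*}
  \tfrac18|\cB|^2Q^{-3|N|}
  \leq\sum_{S\text{ small}}|\mathcal{P}_S|\,q^{3tn}Q^{-3(|N|-|S|)}.
\end{equation*}
Thus $|\mathcal{P}_S|\geq|\cB|^2Q^{-3|S|}/K$ for some small $S$. Choose
$z_{\ell+1}\in\cB$ with at least $|\cB|Q^{-3|S|}/K$ partners in
$\mathcal{P}_S$. Replace $\cB$ by the set of these partners and $N$ by
$N\setminus S$. Then (a)--(c) hold for $\ell+1$.

\textbf{The Last Pair.} For $\ell=L-1$, property (a) gives $|N|\geq 3n/(L+2)$.
Hence $b^n\leq Q^{|N|}$ and $|\cB|>b^nQ^{2|N|}$. By the pigeonhole principle,
two distinct messages $x,y\in\cB$ have the same hash word and agree on a fixed
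$2$-frame on $N$. For the messages $z_1,\dots,z_{L-1},x,y$, the sum in
(\ref{eq:nullity}) is at least $3(\Gamma-1)+2=t$ in each coordinate of $N$, and
at least $t$ elsewhere by (c). These $L+1$ messages are confusable, which proves
(\ref{eq:converseOne}).

\subsection{Two Lemmas on Pair Distributions}

In the preceding proof, each step shrinks $\cB$ by a power of $Q$. The remaining
converses can afford to lose only a factor $q^{O(n)}$ per step. The next two
lemmas make this possible.

Fix $T\in[m]$ and write $j:=T+1$. Let $\mu$ be a distribution on $\Omega$ with
full support. There is a function $u\colon\Omega\to(0,\infty)$ such that
\begin{equation} \label{eq:sinkhorn}
  \forall\:x\in\Omega\colon\quad
  u(x)\sum_{y}\mu(y)u(y)q^{j\kappa_{[n]}(x,y)}=1.
\end{equation}
This is the symmetric form of Sinkhorn's theorem \cite{Sinkhorn}. Indeed,
(\ref{eq:sinkhorn}) holds at a minimum of
\begin{equation*}
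  \frac12\sum_{x,y}\mu(x)\mu(y)u(x)u(y)q^{j\kappa_{[n]}(x,y)}
  -\sum_x\mu(x)\ln u(x),
\end{equation*}
and a minimum exists because this expression diverges as any $u(x)$ tends to
zero or infinity. For $S\subseteq[n]$, define a distribution on $\Omega^2$ by
\begin{equation} \label{eq:defPi}
  \pi_S(x,y):=\frac{1}{Z_S}\mu(x)\mu(y)u(x)u(y)q^{j\kappa_S(x,y)},
\end{equation}
where $Z_S$ is the normalizing constant. Let $\nu_S$ be its marginal. By
(\ref{eq:sinkhorn}), $Z_{[n]}=1$ and $\nu_{[n]}=\mu$.

We call a symmetric distribution $\pi$ on $\Omega^2$ \emph{positive
semidefinite} if it is so as a matrix. If such a distribution has marginal $\nu$
and $D\subseteq\Omega$, then evaluating the quadratic form at
$\mathbf{1}_D-\nu(D)$ gives
\begin{equation} \label{eq:psd}
  \pi(D\times D)\geq\nu(D)^2.
\end{equation}

\begin{lem} \label{lem:scaling}
Let $S\subseteq[n]$ and $N:=[n]\setminus S$.

(i) $\E_\mu[u]\leq 1$, and $\nu_S(x)\leq\mu(x)/Z_S$ for all $x$.

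(ii) Both $\pi_S$ and $\nu_S\times\nu_S$ are positive semidefinite, and under
either of them, $\E[q^{j\kappa_N}]\leq 1/Z_S$.

(iii) For $U\subseteq S$ and $t\geq 1$,
\begin{equation*}
  \pi_S\{\kappa_i<t\text{ for all }i\in U\}
  \leq q^{jtn}Z_{S\setminus U}/Z_S.
\end{equation*}
\end{lem}

\begin{proof}
Since $0\leq\kappa_S\leq\kappa_{[n]}$, we have
$(\E_\mu[u])^2=Z_\emptyset\leq Z_{[n]}=1$, and the bound on $\nu_S$ follows from
(\ref{eq:sinkhorn}). This proves (i).

The quantity $q^{j\kappa_S(x,y)}$ counts the families
$(v_{ih})_{i\in S,h\in[j]}$ of elements of $\F_Q$ such that
$x_i(v_{ih})=y_i(v_{ih})$ for all $i$ and $h$. Each family defines an
equivalence relation on $\Omega$. Thus $q^{j\kappa_S}$ is a sum of functions of
the form $\mathbf{1}_D(x)\mathbf{1}_D(y)$, and $\pi_S$ is positive
semidefinite. So is $\nu_S\times\nu_S$, which has rank one. The function
$q^{j\kappa_N}$ is a sum of the same form, so (\ref{eq:psd}) gives
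\begin{equation*}
  \E_{\nu_S\times\nu_S}[q^{j\kappa_N}]\leq\E_{\pi_S}[q^{j\kappa_N}]
  =Z_{[n]}/Z_S.
\end{equation*}
This proves (ii). Finally, on the event in (iii),
$q^{j\kappa_S}\leq q^{jtn}q^{j\kappa_{S\setminus U}}$.
\end{proof}

\begin{lem} \label{lem:agree}
Let $N\subseteq[n]$, and let $\pi$ be a positive semidefinite distribution with
marginal $\nu$ and $\E_\pi[q^{j\kappa_N}]\leq 1/\gamma$. For each $T$-frame $E$
on $N$, let $\cB_E\subseteq\Omega$ satisfy $\nu(\cB_E)\geq\beta$. Let
$\mathcal{G}$ be the set of pairs that, for some $E$, lie in
$\cB_E\times\cB_E$ and agree on $E$. Then
\begin{equation*}
  \pi(\mathcal{G})\geq\beta^{2j}\gamma^T.
\end{equation*}
\end{lem}

\begin{proof}
Fix $E$, and apply (\ref{eq:psd}) to each of the at most $Q^{T|N|}$ agreement
classes of $\cB_E$. By the Cauchy-Schwarz inequality, the pairs in
$\cB_E\times\cB_E$ that agree on $E$ have probability at least
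$\beta^2Q^{-T|N|}$. Averaging over $E$, and then using (\ref{eq:frame}) and
H\"older's inequality, we get
\begin{equation*}
  \beta^2\leq\E_\pi\big[\mathbf{1}_{\mathcal{G}}\,q^{T\kappa_N}\big]
  \leq\pi(\mathcal{G})^{1/j}\gamma^{-T/j}.\qedhere
\end{equation*}
\end{proof}

Once $S$ and $N=[n]\setminus S$ are fixed, we say that $x$ and $y$ are
\emph{adjacent} if $\kappa_i(x,y)\geq T$ for all $i\in N$. Every element is
adjacent to itself. If $Z_S\geq\gamma$, the two lemmas show that for every
$\cB\subseteq\Omega$,
\begin{equation} \label{eq:dense}
  (\nu_S\times\nu_S)\{(x,y)\in\cB^2\colon x\text{ and }y\text{ are adjacent}\}
  \geq\nu_S(\cB)^{2j}\gamma^T.
\end{equation}
No power of $Q$ appears in this bound.

\subsection{Proof of Theorem \ref{thm:main}, Part (ii)}

Let $k:=\lceil\sqrt L\rceil$, and write $L-1=s_1+\dots+s_k$ as a sum of positive
integers that differ by at most one. Define
\begin{equation*}
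  r:=\sum_{h=1}^k(s_h-1)=L-1-k,\qquad
  \Delta:=\sum_{h<h'}s_hs_{h'}.
\end{equation*}
Since $s_h-1\leq(L-2)/k$, we have $\Delta\geq(1-1/k)\binom{L-1}{2}$. Also,
$\binom{L-1}{2}>(1-4/L)\Gamma$. For $L\geq 16$, it follows that both
$\Delta/\Gamma$ and $r/L$ exceed $1-2/\sqrt L$. Fix $T$ so large that, with
$j=T+1$,
\begin{equation} \label{eq:ratios}
  \min\Big\{\frac{T\Delta}{\Gamma},\frac{jr}{L}\Big\}
  >\Big(1-\frac{2}{\sqrt L}\Big)j.
\end{equation}
Set $t:=T\Delta$, $m\geq t$, and $b:=Q^{jr}$. We show that there is a constant
$c$, depending only on $L$ and $T$, such that for every $n$,
\begin{equation} \label{eq:converseTwo}
  M_L(W_{m,t}\times V_b,n)<q^{cn}Q^{j(n+r)}.
\end{equation}
Then $C_L(W_{m,t}\times V_b)\leq(j+c/m)\log Q$. For large $m$, Part (ii) follows
from (\ref{eq:ratios}) and Proposition \ref{prop:achievability}.

Consider an encoder with $M\geq q^{cn}Q^{j(n+r)}$ messages, and let $\mu$ be
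uniform on the messages. We find $L+1$ distinct messages with confusable
codewords. They consist of one pair and $k$ groups of sizes $s_1,\dots,s_k$. The
constants implied by $O(1)$ below depend only on $L$ and $T$, and $c$ is chosen
large compared with all of them.

\textbf{The Pair.} By Lemma \ref{lem:scaling}(i), $\mu\{u>4\}\leq 1/4$. Hence
\begin{equation*}
  \pi_{[n]}\{x=y\}\leq\frac14+\frac{16Q^{jn}}{M}\leq\frac12.
\end{equation*}
There is therefore a set $S\subseteq[n]$ such that, with
$\pi_{[n]}$-probability at least $2^{-n-1}$,
\begin{equation*}
  x\neq y\quad\text{and}\quad\{i\colon\kappa_i(x,y)\geq t\}=S.
\end{equation*}
Fix one such pair $(x^*,y^*)$, and let $N:=[n]\setminus S$. Lemma
\ref{lem:scaling}(iii), applied to $\pi_{[n]}$ with $U=N$, gives
\begin{equation*}
  Z_S\geq 2^{-n-1}q^{-jtn}\geq\gamma:=q^{-(jt+1)n}.
\end{equation*}
Write $\nu:=\nu_S$. Then (\ref{eq:dense}) holds, and $\nu(x)\leq 1/(\gamma M)$
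for every message $x$.

\textbf{The Groups.} Partition $[n]$ into $r$ blocks, possibly empty, of size at
most $\lceil n/r\rceil$. Assign $s_h-1$ of the blocks to each $h\in[k]$. For
each block, sort the messages into classes according to the restriction of
their hash words to that block. There are at most
$b^{\lceil n/r\rceil}\leq Q^{j(n+r)}$ classes per block. An \emph{$h$-star}
consists of a message, called its center, and one leaf for each block assigned
to $h$. The leaf is a message in the same class as the center for that block.

Let $\cB_0$ be the set of messages other than $x^*$ and $y^*$, so that
$\nu(\cB_0)\geq 1/2$. For $h=1,\dots,k$, we find an $h$-star in $\cB_{h-1}$ with
$s_h$ distinct members, and a set $\cB_h\subseteq\cB_{h-1}$ disjoint from the
star. We require that $\nu(\cB_h)\geq\gamma^{O(1)}$, and that every member of
$\cB_h$ be adjacent to every member of the star.

Suppose that $\cB_{h-1}$ is given. Write $s:=s_h$, and let $\rho$ be $\nu$
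conditioned on $\cB_{h-1}$. By (\ref{eq:dense}), two independent samples from
$\rho$ are adjacent with probability $\eta\geq\gamma^{O(1)}$. Moreover,
\begin{equation*}
  \delta:=Q^{j(n+r)}\max_x\rho(x)\leq q^{-cn}\gamma^{-O(1)}.
\end{equation*}
Draw a center $v$ from $\rho$. Then draw the leaves independently, each from
$\rho$ conditioned on the corresponding class of $v$. We claim that every set
$D$ of messages satisfies
\begin{equation} \label{eq:star}
  \Pr\{\text{all members of the star lie in }D\}\geq\rho(D)^s.
\end{equation}
Assume that $\rho(D)>0$. Let $d_\ell(v)$ be the conditional probability of $D$
given the class of $v$ for the $\ell$th block. Summing over the classes that
meet $D$ shows that $\E[1/d_\ell(v)\,|\,v\in D]\leq 1/\rho(D)$. Two applications
of Jensen's inequality now give
\begin{equation*}
  \E\Big[\prod_{\ell=1}^{s-1}d_\ell(v)\,\Big|\,v\in D\Big]
  \geq\exp\Big(\sum_{\ell=1}^{s-1}\E\big[\ln d_\ell(v)\,\big|\,v\in D\big]\Big)
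  \geq\rho(D)^{s-1},
\end{equation*}
which proves (\ref{eq:star}).

Apply (\ref{eq:star}) to the set of messages adjacent to $w$, and average over
$w$ drawn from $\rho$. By convexity, the messages that are adjacent to the whole
star have expected $\rho$-mass at least $\eta^s$. On the other hand, a given
leaf coincides with another given member of the star with probability at most
\begin{equation*}
  \max_x\rho(x)\cdot\E\big[1/\rho(\text{class of }v)\big]\leq\delta.
\end{equation*}
Thus some star with distinct members has a common neighborhood of $\rho$-mass at
least $\eta^s-s^2\delta$. Let $\cB_h$ be the part of this neighborhood in
$\cB_{h-1}$, with the star removed. For large $c$,
\begin{equation*}
  \rho(\cB_h)\geq\eta^s-2s^2\delta\geq\eta^s/2,
\end{equation*}
so $\nu(\cB_h)\geq\gamma^{O(1)}$, as required.

\textbf{Confusability.} The messages $x^*$ and $y^*$, together with the members
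of the $k$ stars, are $L+1$ distinct messages. Every coordinate lies in a block,
and on that block the hash words of a center and a leaf coincide. Hence the
messages are confusable for $V_b^n$. For $i\in S$, we have
$\kappa_i(x^*,y^*)\geq t$. For $i\in N$, each of the $\Delta$ pairs whose
members come from different stars has $\kappa_i\geq T$, and $T\Delta=t$. Thus
(\ref{eq:nullity}) holds in every coordinate, which proves
(\ref{eq:converseTwo}).

\subsection{Proof of Proposition \ref{prop:chain}}

Write $k:=L+1$. We prove the four inequalities of (\ref{eq:chain}) in order.

\textbf{First Inequality.} Take a code with $M=M_L(W,n)$ messages, and draw
$\lfloor\sqrt M\rfloor$ messages uniformly and independently. With probability
at least $1/2$ they are distinct, and then their codewords form a zero-error
list code. Hence $\Miid(W,n)\geq\lfloor\sqrt M\rfloor$.

\textbf{Second Inequality.} Let $K:=2^{nL\Ibar(W)}\geq 1$. By
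(\ref{eq:defIbar}), $k$ independent samples from any distribution on $\cX^n$ are
confusable with probability at least $1/K$. Fix a distribution $P_n$, and let
$X_1,\dots,X_k$ be independent samples from it.

Consider the symmetric functions $w$ from $k$-tuples in the support of $P_n$ to
$[0,K]$ that vanish on tuples that are not confusable and satisfy
\begin{equation*}
  \E\big[w(X_1,\dots,X_k)\,\big|\,X_1=x\big]\leq 1\quad\text{for all }x.
\end{equation*}
Choose one that maximizes $\E[w]$, and let $\mathcal{U}$ be the set of $x$ for
which this constraint is strict. Then $w=K$ on every confusable tuple in
$\mathcal{U}^k$, since otherwise we could increase $w$ on that tuple and its
permutations. Applying the bound $1/K$ to $P_n$ conditioned on $\mathcal{U}$
gives $\E[w]\geq P_n(\mathcal{U})^k$. Also,
$\E[w]\geq 1-P_n(\mathcal{U})$. Therefore $\E[w]\geq 2^{-k}$.

Now draw $M\geq k$ codewords from $P_n$, and let $Z$ be the average of $w$ over
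all $k$-subsets of the messages. Disjoint subsets give independent terms. The
covariance of two terms is at most $1$ if the subsets share exactly one message,
and at most $K\E[w]\leq K$ if they share more. These two cases account for
fractions of at most $k^2/M$ and $k^4/M^2$ of all pairs of subsets. By
Chebyshev's inequality,
\begin{equation*}
  \Pr\{Z=0\}\leq 4^k\Big(\frac{k^2}{M}+\frac{k^4K}{M^2}\Big).
\end{equation*}
A zero-error list code has $Z=0$. Thus $\Miid(W,n)$ is at most a constant,
depending only on $L$, times $\sqrt K$.

\textbf{Third Inequality.} As in \cite{NELK}, the union bound shows that $M$
codewords drawn from $P_n$ fail with probability at most
$M^k2^{-LI_{L+1}(W^n,P_n)}$. The inequality follows because the supremum in
(\ref{eq:defIbar}) is a limit.

\textbf{Fourth Inequality.} Let $M:=\Miid(W,n)$, attained by $P_n$, and set
\begin{equation*}
  M':=\bigg\lfloor\Big(\frac{(M/4)^k}{2k}\Big)^{1/L}\bigg\rfloor,
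  \qquad\theta:=\frac{M}{4M'}.
\end{equation*}
We may assume that $M$ exceeds a constant depending on $L$, so that
$0<\theta\leq 1$. Draw $M'$ codewords from $P_n$, and keep each message
independently with probability $\theta$. By Markov's inequality, at most $M$
messages are kept with probability at least $3/4$. The kept messages therefore
form a zero-error list code with probability at least $3/8$. Fix the $M'$
codewords so that this remains true over the random selection alone.

Take a maximal family of disjoint confusable $k$-subsets of the messages, and
let $d$ be its size. Then $3/8\leq(1-\theta^k)^d$. Since $3/8>1/e$, this gives
$d\leq\theta^{-k}$. Deleting these subsets leaves a zero-error list code with at
least $M'-k\theta^{-k}\geq M'/2$ messages. Hence
$C_L(W)\geq\frac{L+1}{L}B_L(W)$.

\subsection{Proof of Theorem \ref{thm:random}}

Fix $T\geq 2$, and let $j:=T+1$, $t:=T\Gamma$, and $m\geq t$. We show that there
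is a constant $c$, depending only on $L$ and $T$, such that for every $n$ and
every distribution $\mu$ on $\cM^n$,
\begin{equation} \label{eq:supersaturation}
  \Pr\{L+1\text{ independent samples from }\mu\text{ are confusable}\}
  \geq q^{-cn}Q^{-(T+2)n}.
\end{equation}
This gives $L\Ibar(W_{m,t})\leq(T+2+c/m)\log Q$, whereas
$C_L(W_{m,t})\geq(T-16/m)\log Q$ by Proposition \ref{prop:achievability}. Taking
first $T$ and then $m$ large proves the first claim of the theorem. The two
infima then follow from (\ref{eq:chain}).

Let $\Omega$ be the support of $\mu$, and call the samples
$z_1,\dots,z_{L-2},x,y,w$. As before, the constants implied by $O(1)$ depend
only on $L$ and $T$. Let $a\geq 1$ be a constant that is large compared with all
of them.

\textbf{Choice of Coordinates.} For $\ell\geq 0$, let $n_\ell$ be the least size
of a set $S$ with $Z_S\geq q^{-a^\ell n}$. Such a set exists because
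$Z_{[n]}=1$. The sequence $(n_\ell)$ is nonincreasing and lies between $0$ and
$n$, so $n_\ell-n_{\ell+1}\leq n/t$ for some $\ell<t$. For this $\ell$, let $S$
attain $n_\ell$, and set
\begin{equation*}
  \gamma:=q^{-a^\ell n},\qquad N:=[n]\setminus S,\qquad\nu:=\nu_S.
\end{equation*}
Then $Z_S\geq\gamma$ and $\gamma\leq q^{-n}$. By Lemma \ref{lem:scaling}(i),
$\mu\geq\gamma\nu$ pointwise. Every $U\subseteq S$ with $|U|>n/t$ satisfies
$|S\setminus U|<n_{\ell+1}$, and hence $Z_{S\setminus U}<\gamma^a$. Define
\begin{equation*}
  U(x,y):=\{i\in S\colon\kappa_i(x,y)<t\}.
\end{equation*}
Lemma \ref{lem:scaling}(iii) and the union bound give
\begin{equation} \label{eq:exceptional}
  \pi_S\{|U(x,y)|>n/t\}\leq 2^nq^{jtn}\gamma^{a-1}\leq\gamma^{a-jt-2}.
\end{equation}

\textbf{The First $L-2$ Samples.} Let $\cB_0:=\{u\leq 2/\gamma\}$. By Markov's
inequality, its complement has $\mu$-mass at most $\gamma/2$, so
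$\nu(\cB_0)\geq 1/2$.

Suppose that $\nu(\cB_{h-1})\geq\gamma^{O(1)}$, and put
$\beta_h:=\frac12\nu(\cB_{h-1})^{2j}\gamma^T$. Call $z\in\cB_{h-1}$ \emph{good}
if the elements of $\cB_{h-1}$ adjacent to $z$ have $\nu$-mass at least
$\beta_h$. By (\ref{eq:dense}), the good elements have $\nu$-mass at least
$\beta_h$. Thus the sample $z_h$ is good with probability at least
$\gamma\beta_h$. When it is good, let $\cB_h$ be the set of elements of
$\cB_{h-1}$ adjacent to it.

With probability at least $\gamma^{O(1)}$, all of $z_1,\dots,z_{L-2}$ are good.
Condition on such an outcome. These samples are adjacent to one another and to
every element of $\cB:=\cB_{L-2}$, and $\beta:=\nu(\cB)\geq\gamma^{O(1)}$.

\textbf{The Next Two Samples.} Fix a $t$-dimensional subspace $F$ of $\F_Q$. For
a $T$-frame $E$ on $N$ and a set $U\subseteq S$ with $|U|\leq n/t$, partition
$\cB$ into \emph{$(E,U)$-cells}. Two words share a cell if they agree on $E$ and
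have the same restriction to $F$ in each coordinate of $U$. There are at most
$Q^{T|N|+n}$ cells. Let $\cB_E$ consist of the words whose $(E,U)$-cell has
$\nu$-mass at least
\begin{equation*}
  \xi:=2^{-n-1}\beta\,Q^{-T|N|-n}
\end{equation*}
for every such $U$. By the union bound, $\nu(\cB_E)\geq\beta/2$.

Apply Lemma \ref{lem:agree} to $\pi_S$ and these sets. It gives a set
$\mathcal{G}$ of pairs with $\pi_S(\mathcal{G})\geq\gamma^{O(1)}$. Since $a$ is
large, (\ref{eq:exceptional}) shows that
\begin{equation*}
  \mathcal{G}':=\{(x,y)\in\mathcal{G}\colon|U(x,y)|\leq n/t\}
\end{equation*}
retains at least half of this mass. On $\cB_0\times\cB_0$, definition
(\ref{eq:defPi}) gives
$\pi_S(x,y)\leq 4\gamma^{-3}Q^{j|S|}\mu(x)\mu(y)$. Hence the independent samples
$(x,y)$ lie in $\mathcal{G}'$ with probability at least
$\gamma^{O(1)}Q^{-j|S|}$.

\textbf{The Last Sample.} Given $(x,y)\in\mathcal{G}'$, let $U:=U(x,y)$, and
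choose $E$ such that $x$ and $y$ lie in $\cB_E$ and agree on $E$. With
probability at least $\gamma\xi$, the sample $w$ lies in the $(E,U)$-cell of
$x$. In that case, the $L+1$ samples satisfy (\ref{eq:nullity}) in every
coordinate:
\begin{itemize}
\item For $i\in N$, all $\Gamma$ pairs have $\kappa_i\geq T$. Indeed, $x$, $y$,
and $w$ agree on $E$, and each $z_h$ is adjacent to all other samples.
\item For $i\in S\setminus U$, we have $\kappa_i(x,y)\geq t$.
\item For $i\in U$, the maps $x_i$ and $w_i$ coincide on $F$, so
$\kappa_i(x,w)\geq t$.
\end{itemize}
Multiplying the probabilities of the three stages shows that the samples are
confusable with probability at least
\begin{equation*}
  \gamma^{O(1)}Q^{-j|S|-T|N|-n}\geq\gamma^{O(1)}Q^{-(T+2)n}.
\end{equation*}
Since $\gamma\geq q^{-a^tn}$, this proves (\ref{eq:supersaturation}).

\section{Conclusion}

Under unique decoding, zero-error capacity shares two features with ordinary
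capacity. It is superadditive over parallel channels, and it is the regularized
maximum of an information measure that arises from random coding. We have shown
that both features are lost for every fixed list size $L\geq 2$. In the worst
case, the expurgated bound captures only a fraction $1/L$ of capacity, and
i.i.d.\ codebooks only a half.

The infimum of $C_L(W_1\times W_2)/(C_L(W_1)+C_L(W_2))$ is less than one for
each $L\geq 2$ and tends to $1/2$ as $L\to\infty$. We have not determined it for
any fixed $L\geq 2$. Our examples also need large alphabets, and they do not
decide whether (\ref{eq:defIbar}) is tight for the hashing channels themselves.

\section*{Appendix\\Proof of Lemma \ref{lem:code}}

The construction is a special case of that of Berardini and Caruso \cite{BC}. We
verify it directly, for all sufficiently large $n$. Besides the Riemann-Roch
theorem, we use the following fact \cite{Ihara,TVZ}. For every prime
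$\ell\neq p$, the modular curve $X_0(\ell)$ over $\F_{p^2}$ has genus at most
$(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points.

\textbf{The Code.} Note that $p\geq 17$. By Bertrand's postulate, there is a
prime $\ell$ between $24n/(p-1)$ and $48n/(p-1)$. For large $n$, this gives a
curve over $\F_q$ with at least $2n$ rational points and genus $g\leq 5n/p$.

Fix a rational point $P_\infty$ and an integer $d\equiv 1\pmod m$ with
$2g\leq d\leq 2g+m$. By the Riemann-Roch theorem, there is a function $z$ over
$\F_q$ whose only pole is at $P_\infty$ and has order exactly $d$. It has at
most $d<n$ zeros, so there are rational points $P_1,\dots,P_n$, other than
$P_\infty$, at which it does not vanish. Choose $a_i\in\F_Q$ whose norm to
$\F_q$ is $z(P_i)$, and define $\psi_i\in\cM$ by $\psi_i(v):=a_iv^q$. Its
iterates satisfy
\begin{equation} \label{eq:psi}
  \psi_i^m(v)=z(P_i)v,\qquad
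  \psi_i^r(\lambda v)=\lambda^{q^r}\psi_i^r(v)
  \quad\text{for }\lambda\in\F_Q.
\end{equation}

Let $k$ be the largest integer with $m(k+d)<\tau n$. Let $\mathcal{L}$ be the
space of functions on the curve, defined over $\F_Q$, that have no pole other
than one of order at most $k$ at $P_\infty$. Its dimension over $\F_Q$ is at
least $k+1-g$. To $f=(f_0,\dots,f_{m-1})\in\mathcal{L}^m$, assign the word with
letters
\begin{equation*}
  x_i(f):=\sum_{h=0}^{m-1}f_h(P_i)\,\psi_i^h\in\cM,\qquad i\in[n].
\end{equation*}
We show that every $f\neq 0$ satisfies
\begin{equation} \label{eq:totalNullity}
  \sum_{i=1}^n\dim_{\F_q}\ker x_i(f)\leq m(k+d)<\tau n.
\end{equation}
The assignment is additive and $\tau\leq m$, so (\ref{eq:totalNullity}) shows
that it is injective and that its image has the required property. The image
has at least $Q^{m(k+1-g)}$ words, and for $n\geq m^3$,
\begin{equation*}
  m(k+1-g)\geq\tau n-m(d+g)\geq\tau n-\frac{15mn}{p}-m^2
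  \geq\Big(\tau-\frac{16}{m}\Big)n.
\end{equation*}

\textbf{Poles of the Determinant.} Let $\sigma$ be the automorphism that raises
constants to the $q$th power and fixes the functions defined over $\F_q$. It
preserves the pole order at $P_\infty$, which we denote by $\deg$, and
$(\sigma f_h)(P_i)=f_h(P_i)^q$. Let $\Phi$ be the $m\times m$ matrix whose entry
in row $r$ and column $(r+h)\bmod m$ is
\begin{equation*}
  \sigma^r(f_h)\,z^{\lfloor(r+h)/m\rfloor},\qquad 0\leq r,h<m.
\end{equation*}
A term of $\det\Phi$ corresponds to a permutation $r\mapsto(r+h_r)\bmod m$. For
any such permutation, $\sum_rh_r=m\sum_r\lfloor(r+h_r)/m\rfloor$. A nonzero term
therefore has pole order
\begin{equation*}
  \sum_{r=0}^{m-1}\Big(\deg f_{h_r}+\frac{h_rd}{m}\Big).
\end{equation*}
Since $d\equiv 1\pmod m$, the numbers $\deg f_h+hd/m$ with $f_h\neq 0$ have
distinct fractional parts. One index $h^*$ thus attains their maximum, and the
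cyclic shift by $h^*$ gives the unique term of largest pole order. Hence
$\det\Phi\neq 0$. Its only pole is at $P_\infty$ and has order at most $m(k+d)$,
so it has at most $m(k+d)$ zeros, counted with multiplicity.

\textbf{Zeros of the Determinant.} Suppose that $v\in\ker x_i(f)$. Applying
$\psi_i^r$ to the equation $x_i(f)v=0$ and using (\ref{eq:psi}) shows that
\begin{equation*}
  \big(v,\psi_i(v),\dots,\psi_i^{m-1}(v)\big)
\end{equation*}
lies in the kernel of $\Phi(P_i)$. Up to a fixed nonzero factor in each
coordinate, this vector equals $(v,v^q,\dots,v^{q^{m-1}})$. By the nonvanishing
of the Moore determinant, elements $v$ that are linearly independent over $\F_q$
give vectors that are linearly independent over $\F_Q$. The corank of
$\Phi(P_i)$ is therefore at least $\dim_{\F_q}\ker x_i(f)$. A determinant
vanishes at a point to an order that is at least the corank of the matrix there.
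Summing over $i$ gives (\ref{eq:totalNullity}).

\end{document}
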